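# Neural Collapse to Multiple Centers in Every Feature Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Collapse to Multiple Centers (NCMC) describes the optimum of a square-loss classifier in which class $k$ owns $f_k$ directions, called centers. Yan et al. proved it for $K$ classes by requiring the centers of different classes to be orthogonal, in a feature dimension $d\ge K+\sum_k f_k$. We remove both requirements. In every dimension $d\ge\max_k f_k$, we reduce the training problem exactly to a problem with one scalar per class. Some global minimizer always exhibits NCMC, and for generic class sizes and weight decay all of them do. When weight decay suppresses no class, the optimum of Yan et al. is attained if and only if $d\ge K+\max_k f_k-1$. In their range of dimensions, every local minimizer is global. Below the threshold the classes interfere. We find the least dimension in which the loss still tends to zero with the weight decay, and the exact exponent of this decay. For equal numbers of centers, we also find an explicit imbalance threshold beyond which minority classes vanish at arbitrarily small weight decay.

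## 1 Introduction

Late in the training of a deep classifier, the last-layer features of each class concentrate at one point, and these points form a regular configuration. This is Neural Collapse (NC) [1]. It is usually analyzed in the unconstrained features model (UFM) [2, 3], where the features are optimization variables. For the square loss without bias, the optimal class means are orthogonal when $d\ge K$ [4], and class imbalance changes only their lengths [6].

Yan et al. [7] proposed to give each class several centers, with more centers for rare classes. Their main results [7, Theorems 3.3 and 3.4] state that the optimal features of a class coincide, point along the mean of its centers, and are orthogonal to the features of the other classes.

These results leave two questions open. First, orthogonality between classes is a constraint in [7], so they do not tell us whether the loss produces it. Second, the constraint needs $K+\sum_k f_k$ dimensions, which is $21000$ for $1000$ classes with $20$ centers each. This cost is among the limitations listed in [7, Appendix H].

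Without the constraint, the objective no longer splits over the classes. The singular value arguments for one center per class [5, 6] do not apply either, because each class must keep the prescribed angles between its centers. Our approach is to bound the interaction between classes by quadratic forms that commute with the second moment matrix of the features. The bound turns out to be attained. Our contributions are as follows.

1. We prove that NCMC is optimal in every dimension $d\ge\max_k f_k$, for all class sizes, numbers of centers and weight decays, with no constraint between classes. Generically it is the only optimal geometry (Theorem 3.2).

2. We find the exact dimension at which the solution of [7] is reached (Theorem 3.4). It is $1019$ in the example above. We also extend the conclusion to local minimizers (Theorem 3.6).

3. We describe what happens below this dimension. Unequal numbers of centers can still allow all classes to be fitted, through a hierarchy of feature norms (Theorem 3.7). Equal numbers lead to an explicit minority collapse threshold (Theorem 3.8).

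## 2 Preliminaries

### 2.1 Centers and Class Frames

Class $k\in[K]=\{1,\dots,K\}$ has $n_k\ge1$ features $h_{k,i}\in\mathbb R^d$ with mean $h_k$. All features are collected as the columns of $H$. Fix integers $f_k\ge1$ and an angle $\theta\in[0,\pi/2]$. **Throughout, $d\ge\max_kf_k$.** We write $t_+=\max(t,0)$ and $\mathbf 1$ for the all-ones vector. Matrix norms are Frobenius norms unless marked otherwise.

**Definition 2.1 (Class frame).** A frame of class $k$ is a matrix $W_k\in\mathbb R^{f_k\times d}$ such that
$$W_kW_k^\top=r_k^2\,(\cos^2\theta\, I+\sin^2\theta\,\mathbf 1\mathbf 1^\top)\quad\text{for some }r_k\ge0. \tag{1}$$
Its rows $w^{(k)}_j$ are the centers of class $k$, and $\bar w_k$ is their mean.

### 2.2 The Unconstrained Features Model with Multiple Centers

Stack the frames into a matrix $W$. Let $Y$ have entry $1$ where the center and the sample belong to the same class, and $0$ elsewhere. With $S=\sum_kf_kn_k$ and $\lambda_W,\lambda_H>0$, we study
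$$\mathbf P_{\rm free}:\quad\min_{W,H}\ \mathcal L=\frac1{2S}\|WH-Y\|^2+\frac{\lambda_W}2\sum_kr_k^2+\frac{\lambda_H}2\|H\|^2\quad\text{subject to (1)}.$$

Problem $\mathbf P$ of [7] has the same objective and a smaller feasible set. There $w_j^{(k)}=v_j^{(k)}\cos\theta+w_k\sin\theta$, where all $K+\sum_kf_k$ vectors $v_j^{(k)},w_k$ are mutually orthogonal and those of class $k$ have norm $r_k$. We allow $r_k=0$ in $\mathbf P$, as the theorems of [7] do. Thus $\mathbf P_{\rm free}$ keeps the shape of each class frame and lets the frames rotate independently.

**Definition 2.2 (NCMC).** A feasible point exhibits NCMC if

- $h_{k,i}=h_k$ for all $k,i$;
- $\langle h_k,h_l\rangle=0$ for $k\ne l$;
- $\bar w_k$ is a positive multiple of $h_k$ for all $k$.

This allows $W_k=0$ and $h_k=0$, in which case class $k$ *vanishes*.

We use the abbreviations
$$a_k=\cos^2\theta+f_k\sin^2\theta,\qquad b=\cos^2\theta,\qquad \sigma_k=\sqrt{f_kn_k},\qquad \nu=S\lambda_W,\qquad\varepsilon=S^2\lambda_W\lambda_H .$$
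Note that $1\le a_k\le f_k$. For $r_k>0$, the vectors $w_j^{(k)}-\bar w_k$ span the *spread* of class $k$. Its dimension is $p_k=f_k-1$ if $\theta<\pi/2$, and $p_k=0$ if $\theta=\pi/2$.

## 3 Main Results

We first introduce a scalar problem and show that it governs $\mathbf P_{\rm free}$. We then analyze it above and below a critical dimension. All proofs are in Appendix C.

### 3.1 The Scalar Problem

Suppose that the class means lie on distinct coordinate axes. The spread of class $k$ needs $p_k$ further axes, and the loss charges it for the feature energy on those axes. It should therefore take the $p_k$ least occupied ones. The next definition records the cost of such an arrangement.

**Definition 3.1 (Profile).** A profile is a vector $c\in[0,\infty)^K$ with at most $d$ nonzero entries. Let $\gamma_1\le\dots\le\gamma_d$ be its nonzero entries, padded with zeros to length $d$. Put
$$T_k(c)=\gamma_1+\dots+\gamma_{p_k}+(\gamma_{p_k+1}-c_k)_+,\qquad \psi_k(c)=\frac{a_kc_k}{a_kc_k+1+bT_k(c)},$$
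$$F(c)=\varepsilon\sum_kc_k+\sum_k\sigma_k^2\,\bigl(1-\psi_k(c)\bigr). \tag{2}$$
A profile is *optimal* if it minimizes $F$.

If $c_k>0$, then $T_k(c)$ is the sum of the $p_k$ smallest entries of $\gamma$ after one copy of $c_k$ is deleted. Optimal profiles exist because $F$ is continuous and coercive on a closed set.

### 3.2 NCMC in Every Dimension

Our main theorem says that no other arrangement of frames and features does better.

**Theorem 3.2.** *The following hold for $\mathbf P_{\rm free}$.*

*(i) $\min\mathcal L=\frac1{2S}\min F$. Every global minimizer has $h_{k,i}=h_k$, and the eigenvalues of the matrix $\bigl(\sqrt{n_kn_l}\,\langle h_k,h_l\rangle/\nu\bigr)_{k,l}$ are, in some order, the entries of an optimal profile.*

*(ii) For every optimal profile $c$, some global minimizer exhibits NCMC and satisfies, for all $k$,*
$$\|h_k\|^2=\frac{\nu c_k}{n_k},\qquad \bar w_k=\frac{n_ka_k}{\nu\,(a_kc_k+1+bT_k(c))}\,h_k,\qquad W_kh_k=\psi_k(c)\mathbf 1. \tag{3}$$

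*(iii) Suppose that no two distinct optimal profiles are rearrangements of each other. Then every global minimizer exhibits NCMC and satisfies (3) for some optimal profile.*

*(iv) The hypothesis of (iii) holds in each of the following cases:*

- *(a) the $f_k$ are equal and the $n_k$ are pairwise distinct;*
- *(b) $q(n_1/\varepsilon,\dots,n_K/\varepsilon)\ne0$, where $q$ is a certain nonzero polynomial depending only on $d,\theta,f_1,\dots,f_K$. In this case the optimal profile is unique.*

*Remark 3.3.* Case (b) covers almost all integer class sizes. Let $q_0$ be the homogeneous part of $q$ of highest degree. If $q_0(n_1,\dots,n_K)\neq0$, then (b) holds for all but finitely many $\varepsilon$. The polynomial $q_0$ vanishes on only an $O(1/n)$ fraction of $[n]^K$.

### 3.3 The Critical Dimension

Define the set of active classes and the critical dimension by
$$A=\{k:\ a_kf_kn_k>\varepsilon\},\qquad d^*=|A|+\max_{k\in A}p_k,$$
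with $d^*=0$ if $A$ is empty. For small weight decay and $\theta<\pi/2$, we have $d^*=K+\max_kf_k-1$. Let $\mathcal L^\circ$ be the optimal value of $\mathbf P$. The proof below shows that it is the same in all dimensions $d\ge K+\sum_kf_k$.

**Theorem 3.4.** *(i) We have $\min\mathcal L\ge\mathcal L^\circ$, with equality if and only if $d\ge d^*$. If $d\ge d^*$, every global minimizer exhibits NCMC and satisfies*
$$r_k^2=\frac1{a_k}\Bigl(\sqrt{a_kf_kn_k\lambda_H/\lambda_W}-S\lambda_H\Bigr)_+,\qquad n_k\lambda_H\|h_k\|^2=\lambda_Wr_k^2,\qquad W_lh_k=0\quad(l\ne k). \tag{4}$$

*(ii) Suppose that the $n_k$ are equal, $f_k=f$ for all $k$, $\theta<\pi/2$ and $A\neq\emptyset$. If $f<d<d^*=K+f-1$, then some global minimizer has non-orthogonal class means.*

Part (ii) shows that the hypothesis of Theorem 3.2(iii) cannot be dropped. For balanced data and $d>f$, it identifies $d^*$ as the exact dimension from which NCMC is forced.

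*Remark 3.5.* By (i), every global minimizer of $\mathbf P$ is a global minimizer of $\mathbf P_{\rm free}$. This recovers the collapse statements and norms of [7, Theorems 3.3 and 3.4], where $\cos^2\alpha_k^*=a_k/f_k$ and the hypothesis of the latter theorem is $A=[K]$. That theorem also asserts that zero is optimal otherwise. By (4), this is true only when $A=\emptyset$. In general the classes vanish one at a time, as they do with a single center [6].

**Theorem 3.6.** *(i) If $d\ge\sum_{k\in A}f_k$, every local minimizer of $\mathbf P_{\rm free}$ is global. If $d\ge d^*$, every local minimizer with $\operatorname{rank}H\ge|A|$ is global.*

*(ii) Suppose that $\theta<\pi/2$, that $a_l\sigma_l^2<a_k\sigma_k^2$ for all $k\neq l$, and that $K+\max_kf_k-1\le d\le\sum_{k\ne l}f_k$. Then a non-global local minimizer exists for all $\varepsilon$ slightly below $a_l\sigma_l^2$.*

### 3.4 Class-Aware Centers Below the Critical Dimension

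For $d<d^*$, an active class must vanish or meet interference from another. The interference can still be made negligible when the $f_k$ differ, as they do under the class-aware strategy of [7]. Classes with few centers take short features, and classes with many centers place their spreads on those directions.

Sort the numbers of centers as $f_{(1)}\le\dots\le f_{(K)}$, and put
$$d_0=K+\max_{j\in[K]}\,(f_{(j)}-j).$$
For $d\ge K$, define
$$N_0=0,\qquad N_\ell=\#\{k:\ f_k\le d-K+1+N_{\ell-1}\}. \tag{5}$$

**Theorem 3.7.** *Let $\theta<\pi/2$.*

*(i) If $d<d_0$, every feasible point satisfies $\|WH-Y\|^2\ge\frac12\cos^2\theta\,\min_kn_k$.*

*(ii) If $d\ge d_0$, there is a least $L\geq1$ with $N_L=K$, and*
$$\min\mathcal L=\Theta\bigl(\varepsilon^{1/(L+1)}\bigr)\qquad\text{as }\varepsilon\to0 .$$
*At every global minimizer, the ratio of the largest to the $K$-th largest eigenvalue of $HH^\top$ is $\Theta\bigl(\varepsilon^{-(L-1)/(L+1)}\bigr)$. The implied constants depend only on $d$, $\theta$ and the $f_k,n_k$.*

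In case (ii), for small $\varepsilon$, every entry of $WH$ at a global minimizer differs from its target by less than $1/2$. The generalized classification rule of [7], $h\mapsto\arg\max_k\max_j\langle w_j^{(k)},h\rangle$, then makes no training error.

### 3.5 Minority Collapse for Equal Numbers of Centers

When all $f_k=f$, we have $d_0=K+f-1$. The next theorem identifies the classes that bear the loss in smaller dimensions.

**Theorem 3.8.** *Let $f_k=f\ge2$, $0<\theta<\pi/2$, $n_1>\dots>n_K$ and $f\le d<K+f-1$. Put $\kappa=f\tan^2\theta$ and $J=\{d-f+1,\dots,\min(d,K)\}$. Let $\zeta>0$ be the unique solution of*
$$\sum_{k\in J}(\sqrt{n_k}-\zeta)_+=\kappa\zeta. \tag{6}$$
*Every global minimizer exhibits NCMC, with $W_kh_k=\psi_k\mathbf 1$, and as $\varepsilon\to0$,*
$$\psi_k\to1\quad(k\le d-f),\qquad\qquad\psi_k\to\Bigl(1+\frac1\kappa\Bigr)\Bigl(1-\frac{\zeta}{\sqrt{n_k}}\Bigr)_+\quad(k\in J).$$
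*The classes $k>d$ vanish for every $\varepsilon$. The classes $k\in J$ with $n_k<\zeta^2$ vanish for all sufficiently small $\varepsilon$.*

In particular, for $d\ge K$ and small weight decay, the rarest class vanishes if
$$\sum_{k\in J}\bigl(\sqrt{n_k/n_K}-1\bigr)>f\tan^2\theta, \tag{7}$$
and it survives if the opposite strict inequality holds. With one center per class, no class vanishes in this regime [6].

## 4 Examples

The following values are computed from the formulas above, with $\theta<\pi/2$ and all classes active.

| Setting | Dimension needed in [7] | $d^*$ | $d_0$ |
|---|---|---|---|
| $K=3$, $(f_k)=(4,4,1)$, as in [7, Section 3.5] | 12 | 6 | 5 |
| $K=10$, $f_k=20$ | 210 | 29 | 29 |
| $K=100$, $f_k=k$ | 5150 | 199 | 100 |
| $K=1000$, $f_k=20$ | 21000 | 1019 | 1019 |

In the third row, $L=\lceil 100/(d-99)\rceil$. The optimal loss has order $\varepsilon^{1/2}$ at $d=199$, order $\varepsilon^{1/3}$ at $d=149$, and order $\varepsilon^{1/101}$ at $d=100$.

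In the second row, take $\theta=0.2$ and geometrically decreasing class sizes with $n_1/n_{10}=100$. The right side of (7) is about $0.82$. The left side is about $0.29$ at $d=28$ and $0.96$ at $d=27$. At small weight decay, the rarest class therefore survives in dimension $28$ and vanishes in dimension $27$.

## 5 Conclusion

The square loss produces NCMC without any constraint between classes, in every dimension that can hold a single class frame. The dimension determines how well the classes are fitted. From $d^*$ on there is no interference. Between $d_0$ and $d^*$, small weight decay allows a hierarchy of feature norms that suppresses the interference. Below $d_0$ the interference persists and can eliminate rare classes.

# APPENDIX

## A Related Work

**Square loss.** The closest work is [7], which introduced the model and the notion of NCMC. We know of no later extension of its theorems. For $f_k=1$, problem $\mathbf P_{\rm free}$ is the ordinary bias-free UFM. Dang et al. [6] solved it for all class sizes and dimensions, following the balanced results of [4, 5], and we claim nothing new about its global minimizers. Biases and general label encodings are treated in [8, 9]. In these one-center models the classifier is an arbitrary matrix, so the term $T_k$ does not arise.

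**Other losses and small dimensions.** Cross-entropy with imbalanced data is studied in [3, 10, 11, 12], and normalized features with many classes in [13, 14]. These works also use one classifier vector per class.

**Techniques.** Lemma B.2 is an elementary refinement of Ky Fan's minimum principle [16]. Applying Birkhoff's theorem to the squared entries of an orthogonal matrix is the device of Hoffman and Wielandt [17]. The injectivity argument for Theorem 3.2(iv) is Yates's uniqueness argument from wireless power control [18]. The last step in the proof of Theorem 3.6(i) follows the landscape analyses in [15, 5]. Recursion (5) is a threshold cascade in the sense of [19], and (6) is a water-filling equation.

## B Two Lemmas

**Lemma B.1 (Coordinates).** *Fix $U_k\in\mathbb R^{f_k\times p_k}$ with orthonormal columns orthogonal to $\mathbf 1$. The frames of class $k$ are exactly the matrices*
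$$W_k=\nu^{-1/2}\Bigl(f_k^{-1/2}\mathbf 1x_k^\top+\sqrt{b/a_k}\,\|x_k\|\,U_kQ_k^\top\Bigr), \tag{8}$$
*where $x_k\in\mathbb R^d$, $Q_k\in\mathbb R^{d\times p_k}$, $Q_k^\top Q_k=I$ and $Q_k^\top x_k=0$. Here $x_k=\sqrt{\nu f_k}\,\bar w_k$ and $\|x_k\|^2=\nu a_kr_k^2$.*

*Put $g_k=\sqrt{n_k/\nu}\,h_k$, $G=[g_1,\dots,g_K]$, $X=[x_1,\dots,x_K]$ and $\Sigma=\operatorname{diag}(\sigma_k)$. Then*
$$2S\mathcal L=\Phi+\sum_{k,i}\Bigl(\|W(h_{k,i}-h_k)\|^2+S\lambda_H\|h_{k,i}-h_k\|^2\Bigr),$$
*where*
$$\Phi=\|\Sigma-X^\top G\|^2+\varepsilon\|G\|^2+\sum_k\frac{\|x_k\|^2}{a_k}\bigl(1+b\|Q_k^\top G\|^2\bigr). \tag{9}$$

*Proof.* The right side of (1) has eigenvalue $a_kr_k^2$ on $\mathbf 1$ and $br_k^2$ on $\mathbf 1^\perp$. So for $b>0$, condition (1) says that $W_k^\top\mathbf 1/\sqrt{f_k}$ and the columns of $W_k^\top U_k$ are mutually orthogonal, with squared norms $a_kr_k^2$ and $br_k^2$ respectively. For $b=0$, it says that the first vector has squared norm $a_kr_k^2$ and that $W_k^\top$ vanishes on $\mathbf 1^\perp$. In both cases this is (8).

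Splitting each feature into its class mean and a deviation gives the sum over $k,i$. For the class means, (8) gives
$$n_l\|W_kh_l-\delta_{kl}\mathbf 1\|^2=(\langle x_k,g_l\rangle-\sigma_k\delta_{kl})^2+\frac b{a_k}\|x_k\|^2\|Q_k^\top g_l\|^2 .$$
The remaining penalties are $\nu r_k^2=\|x_k\|^2/a_k$ and $S\lambda_Hn_k\|h_k\|^2=\varepsilon\|g_k\|^2$. Summing gives (9). ∎

Shrinking nonzero deviations lowers $\mathcal L$. Hence every local minimizer has $h_{k,i}=h_k$, and it suffices to study $\Phi$.

Scalar functions are applied to symmetric matrices through their eigenvalues.

**Lemma B.2 (Cost of a spread).** *Let $C$ be symmetric with eigenvalues $\gamma_1\le\dots\le\gamma_d$ and corresponding orthonormal eigenvectors $u_1,\dots,u_d$. For $0\le p<d$, put*
$$\tau_p(t)=\gamma_1+\dots+\gamma_p+(\gamma_{p+1}-t)_+ .$$
*If $P$ is an orthogonal projection of rank $p$ and $Px=0$, then*
$$\|x\|^2\operatorname{tr}(PC)\ \ge\ x^\top\tau_p(C)\,x. \tag{10}$$
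*If $x$ lies in $\operatorname{span}(u_{p+1},\dots,u_d)$ or in $\operatorname{span}(u_1,\dots,u_{p+1})$, then some such $P$ gives equality.*

*Proof.* We may assume $\|x\|=1$. Let $B=(\gamma_{p+1}I-C)_+\succeq0$. Since $C\succeq\gamma_{p+1}I-B$ and $P\preceq I-xx^\top$,
$$\operatorname{tr}(PC)\ge p\gamma_{p+1}-\operatorname{tr}(PB)\ge p\gamma_{p+1}-\operatorname{tr}B+x^\top Bx=\sum_{i\le p}\gamma_i+x^\top Bx .$$
This is (10).

In the first equality case, let $P$ project onto $\operatorname{span}(u_1,\dots,u_p)$. Both sides of (10) equal $\sum_{i\le p}\gamma_i$. In the second, let $P$ project onto the orthogonal complement of $x$ in $\operatorname{span}(u_1,\dots,u_{p+1})$. Both sides equal $\sum_{i\le p+1}\gamma_i-x^\top Cx$. ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 3.2

*Lower bound.* Take any feasible point and put $C=GG^\top$. With $\tau_p$ formed from the spectrum of $C$, define for $t\geq0$
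$$D_k(t)=t+\frac{1+b\,\tau_{p_k}(t)}{a_k}>0,\qquad\phi_k(t)=\frac t{D_k(t)} .$$
Expand the first term of (9) by rows, apply Lemma B.2 with $P=Q_kQ_k^\top$, and complete the square in $x_k$:
$$\begin{aligned}
\Phi&\ \ge\ \varepsilon\operatorname{tr}C+\sum_k\bigl(\sigma_k^2-2\sigma_k\langle x_k,g_k\rangle+x_k^\top D_k(C)x_k\bigr)\\
&\ \ge\ \varepsilon\operatorname{tr}C+\sum_k\sigma_k^2\bigl(1-g_k^\top D_k(C)^{-1}g_k\bigr).
\end{aligned}\tag{11}$$
The second inequality is an equality exactly when
$$x_k=\sigma_kD_k(C)^{-1}g_k\quad\text{for all }k. \tag{12}$$

Write $G^\top G=V\operatorname{diag}(t_1,\dots,t_K)V^\top$ with $V$ orthogonal. The singular value decomposition of $G$ gives $G^\top D_k(C)^{-1}G=\phi_k(G^\top G)$. Taking the $(k,k)$ entry,
$$g_k^\top D_k(C)^{-1}g_k=\sum_iV_{ki}^2\,\phi_k(t_i).$$
The matrix $(V_{ki}^2)$ is doubly stochastic. By Birkhoff's theorem, it is a convex combination of permutation matrices. So there are weights $\omega_\pi\ge0$ with sum $1$ such that $V_{ki}^2=\sum_{\pi:\pi(k)=i}\omega_\pi$.

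Put $c^\pi_k=t_{\pi(k)}$. The matrices $G^\top G$ and $C$ have the same nonzero eigenvalues. Hence each $c^\pi$ is a profile, and its padded list $\gamma$ is the spectrum of $C$. It follows that $\phi_k(c_k^\pi)=\psi_k(c^\pi)$, and (11) becomes
$$\Phi\ \ge\ \sum_\pi\omega_\pi F(c^\pi)\ \ge\ \min F. \tag{13}$$

*Attainment.* Let $c$ be a profile. Put the vectors $g_k$ with $c_k>0$ on distinct coordinate axes, with $\|g_k\|^2=c_k$. Set $x_k=g_k=0$ for the other classes. Then $C$ is diagonal.

For $c_k>0$, let $Q_k$ consist of the $p_k$ coordinate vectors, other than the axis of $g_k$, on which $C$ is smallest. Put $x_k=\sigma_kg_k/D_k(c_k)$. Then $Q_k^\top x_k=0$ and $\|Q_k^\top G\|^2=T_k(c)$. Both inequalities in (11) are equalities, so $\Phi=F(c)$.

By Lemma B.1, the relations
$$G^\top G=\operatorname{diag}(c),\qquad x_k=\sigma_kg_k/D_k(c_k) \tag{14}$$
imply NCMC and (3) for collapsed features. This proves (ii) and the value in (i). At a global minimizer, equality holds in (13), so $c^\pi$ is optimal whenever $\omega_\pi>0$. This completes (i).

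*Part (iii).* At a global minimizer, the profiles $c^\pi$ with $\omega_\pi>0$ are optimal and are rearrangements of each other. By hypothesis they all equal one profile $c$. Thus $V_{ki}\ne0$ implies $t_i=c_k$. This says $V\operatorname{diag}(t)=\operatorname{diag}(c)V$, so $G^\top G=\operatorname{diag}(c)$. Hence $Cg_k=c_kg_k$, and (12) gives (14).

*Part (iv)(a).* All rearrangements $c'$ of a given profile have the same list $\gamma$. For equal $f_k$, the corresponding functions $\phi_k$ are one function $\phi$. It is strictly increasing, since $D_k(t)-t$ is positive and nonincreasing. On these rearrangements,
$$F(c')=\text{const}-\sum_k\sigma_k^2\phi(c_k').$$
If $n_k>n_l$ and $c'_k<c'_l$, exchanging the two entries strictly lowers $F$. So only the rearrangement ordered like the class sizes can be optimal.

*Part (iv)(b).* We first show that $\psi=(\psi_1,\dots,\psi_K)$ is injective on profiles. Suppose $\psi(c)=\psi(c')$. Then $c$ and $c'$ have the same support, and on it
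$$c_k=\rho_k(1+bT_k(c)),\qquad c'_k=\rho_k(1+bT_k(c')),\qquad\rho_k=\frac{\psi_k}{a_k(1-\psi_k)}>0 .$$
If $c\ne c'$, we may assume that $s=\max_kc_k/c_k'>1$, with the maximum taken over the support. On profiles with this support, $T_k$ is a sum of smallest entries, so it is monotone and positively homogeneous. Therefore $c_k\le\rho_k(1+sbT_k(c'))<sc_k'$ for every $k$ in the support. This contradicts the definition of $s$.

Now put $y_k=n_k/\varepsilon$. The optimal profiles are the maximizers in
$$v(y)=\max_c\ \sum_k\bigl(y_kf_k\psi_k(c)-c_k\bigr).$$
The function $v$ depends only on $d$, $\theta$ and the $f_k$. It is finite and convex on $(0,\infty)^K$, hence differentiable almost everywhere. Every maximizer $c$ gives the subgradient $(f_k\psi_k(c))_k$. Since $\psi$ is injective, the maximizer is unique wherever $v$ is differentiable.

So the set of $y$ with several maximizers has measure zero. It is defined by polynomial inequalities and quantifiers, and is therefore semialgebraic by the Tarski–Seidenberg theorem. Let $q$ be the product of the nonzero polynomials in a quantifier-free description of this set. Membership in the set is locally constant where $q\ne0$. Since the set has no interior, it lies in $\{q=0\}$. ∎

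### C.2 Equal Numbers of Centers

The following observation is used for Theorems 3.4(ii) and 3.8. Let $f_k=f$, $\theta<\pi/2$ and $f\le d<K+f-1$. Put
$$m=d-f+1<K,\qquad M=\min(d,K),\qquad J=\{m,\dots,M\}.$$
For $c\ge0$ supported in $[M]$, let $\bar F(c)$ be the expression (2) with $T_k$ replaced by
$$\bar T_k(c)=\sum_{l\in J\setminus\{m\}}c_l\quad(k<m),\qquad\qquad\bar T_k(c)=\sum_{l\in J\setminus\{k\}}c_l\quad(k\in J).$$
Counting the $d-M$ padded zeros, $\bar T_k$ is a sum of $f-1$ entries of $\gamma$ other than the entry of class $k$. If $c$ is nonincreasing, these are the smallest such entries. Hence $F\le\bar F$, with equality for nonincreasing $c$.

Consequently, **a nonincreasing optimal profile minimizes the smooth function $\bar F$ on $[0,\infty)^M$.**

### C.3 Proof of Theorem 3.4

*Part (i).* Dropping the terms $bT_k$ gives
$$F(c)\ge F^\circ(c):=\sum_k\Bigl(\varepsilon c_k+\frac{\sigma_k^2}{1+a_kc_k}\Bigr),$$
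with equality exactly when $bT_k(c)=0$ on the support of $c$. The function $F^\circ$ is strictly convex on $[0,\infty)^K$. Its minimizer is
$$c_k^\circ=\frac1{a_k}\bigl(\sigma_k\sqrt{a_k/\varepsilon}-1\bigr)_+ ,$$
which has support $A$.

Thus $\min F\ge F^\circ(c^\circ)$. Equality holds if and only if $c^\circ$ is a profile and $bT_k(c^\circ)=0$ for all $k\in A$. Since $p_k>0$ implies $b>0$, this means $d-|A|\ge p_k$ for all $k\in A$, that is, $d\ge d^*$.

Let $d\ge d^*$. Then $c^\circ$ is the only optimal profile, so every global minimizer satisfies (14) with $c=c^\circ$. This gives $x_k=\sqrt{a_k\varepsilon}\,g_k$ and $\nu r_k^2=\varepsilon c_k^\circ$, and the first two identities of (4) follow. Substituting in (9) gives
$$\Phi=F^\circ(c^\circ)+\sum_l\frac b{a_l}\|x_l\|^2\|Q_l^\top G\|^2 .$$
So the last sum vanishes, and (8) gives $W_lh_k=0$ for $l\neq k$.

Finally, in $\mathbf P$ we may choose the norms $r_k$ as in (4) and put $g_k=x_k/\sqrt{a_k\varepsilon}$. Orthogonality of the frames gives $\Phi=F^\circ(c^\circ)$. Since $\mathbf P$ is a restriction of $\mathbf P_{\rm free}$, we conclude that $2S\mathcal L^\circ=F^\circ(c^\circ)$.

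*Part (ii).* By symmetry, there is a nonincreasing optimal profile $c$. It is nonzero, because $F(c_1^\circ,0,\dots,0)<F(0)$.

Suppose that $c$ is constant. Then $M=K$, the point $c$ is interior, and all $\bar T_k(c)$ are equal. Since $2\le m<K$, the variable $c_1$ occurs in no $\bar T_k$, while $c_K$ occurs in $\bar T_1$. So $\partial\bar F/\partial c_K>\partial\bar F/\partial c_1$ at $c$. But both derivatives vanish by Section C.2. Hence $c_k>c_{k+1}$ for some $k$.

Let $e_1,\dots,e_d$ be the coordinate vectors. Start from $g_l=\sqrt{c_l}\,e_l$ for $l\le M$, and $g_l=0$ otherwise. Replace $g_k,g_{k+1}$ by $(g_k\pm g_{k+1})/\sqrt2$. This leaves $C$ unchanged, and the two new vectors have inner product $(c_k-c_{k+1})/2\ne0$.

Define $X$ by (12), where all $D_l$ equal one function $D$. Every $g_l$, and hence every $x_l$, lies in $\operatorname{span}(e_1,\dots,e_m)$ or in $\operatorname{span}(e_m,\dots,e_d)$. These are the two equality cases of Lemma B.2. So the $Q_l$ can be chosen with equality in (11), and
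$$\Phi=\varepsilon\operatorname{tr}C+\sigma_1^2\bigl(K-\operatorname{tr}(D(C)^{-1}C)\bigr)=F(c).$$
This point is therefore a global minimizer. ∎

### C.4 Proof of Theorem 3.6

*Part (i).* Both hypotheses imply $d\ge d^*$. The map (8) is continuous, so a local minimizer of $\mathcal L$ gives a local minimizer of $\Phi$. This holds for any choice of $Q_k$ when $x_k=0$.

*Step 1: inactive classes vanish.* Put $s=\langle x_k,g_k\rangle$. Stationarity of (9) under rescaling of $x_k$, and under rescaling of $g_k$, gives
$$\sigma_ks-s^2\ge\|x_k\|^2/a_k,\qquad\sigma_ks-s^2\ge\varepsilon\|g_k\|^2 .$$
Hence $s\ge0$. Taking the geometric mean and using Cauchy–Schwarz gives $\sigma_ks-s^2\ge s\sqrt{\varepsilon/a_k}$. For $k\notin A$ this forces $s=0$, and then $x_k=g_k=0$.

The same applies to global minimizers. So we discard the inactive classes and index all matrices by $A$.

*Step 2: the spreads avoid the features.* Let $R=\operatorname{range}G$ and $Z=R^\perp$. Then $\dim Z\ge d-|A|\ge p_k$ for all $k\in A$. We claim that $x_k\in R$ and $\operatorname{range}Q_k\subseteq Z$. If $x_k=0$, we simply choose such a $Q_k$. Assume $x_k\ne0$.

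For $0<t\le1$, let $B_t$ act as the identity on $R$ and as multiplication by $t$ on $Z$. Consider the feasible path
$$x_k(t)=B_tx_k,\qquad Q_k(t)=B_t^{-1}Q_k\,(Q_k^\top B_t^{-2}Q_k)^{-1/2}.$$
Along it, $G^\top x_k(t)$ is constant. Also $\|Q_k(t)^\top G\|\le\|Q_k^\top G\|$, because $B_t^{-1}G=G$ and $B_t^{-2}\succeq I$. If $x_k\notin R$, then $\|x_k(t)\|<\|x_k\|$ for every $t<1$, and $\Phi$ strictly decreases. So $x_k\in R$.

Now let $p_k>0$, and let $C'$ be the compression of $C$ to $x_k^\perp$. Its kernel is $Z$. The matrix $Q_k$ locally minimizes $\operatorname{tr}(Q^\top C'Q)$ among orthonormal systems in $x_k^\perp$, so its range is invariant under $C'$.

Suppose this range contains an eigenvector with positive eigenvalue. Since $\dim Z\ge p_k$, its orthogonal complement in $x_k^\perp$ then contains a nonzero vector of $Z$. Rotating the first vector towards the second lowers the trace, a contradiction. This proves the claim.

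*Step 3: a dual certificate.* Put $\Lambda=\operatorname{diag}(\sqrt{a_k})$, $\tilde X=X\Lambda^{-1}$, $E=\Sigma-X^\top G$ and $\tilde E=\Lambda E$. The function
$$\Phi_0=\|\Sigma-X^\top G\|^2+\|\tilde X\|^2+\varepsilon\|G\|^2$$
is a lower bound for $\Phi$. With the $Q_k$ fixed, perturbations of $X$ and $G$ with columns in $R$ are feasible and keep $\Phi=\Phi_0$. The gradients of $\Phi_0$ have columns in $R$, so they vanish:
$$\varepsilon G=\tilde X\tilde E,\qquad\tilde X=G\tilde E^\top. \tag{15}$$

We show that $\|\tilde E\|_{\rm op}\le\sqrt\varepsilon$. If $\operatorname{rank}G=|A|$, then (15) gives $\tilde E^\top\tilde E=\varepsilon I$. Otherwise we are under the first hypothesis, and
$$\dim R+\sum_{k\in A}p_k<\sum_{k\in A}f_k\le d.$$
Choose a unit vector $z$ orthogonal to $R$ and to the columns of all $Q_k$. For any vectors $u,v$, the perturbation $(\tilde X+tzu^\top,\ G+tzv^\top)$ is feasible. It changes $\Phi$ by
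$$t^2\bigl(\|u\|^2+\varepsilon\|v\|^2-2u^\top\tilde Ev\bigr)+O(t^4).$$
Local minimality gives the bound on $\tilde E$.

For any $X',G'$, this bound implies
$$2\langle E,X'^\top G'\rangle=2\langle\tilde X'\tilde E,G'\rangle\le\|\tilde X'\|^2+\varepsilon\|G'\|^2 .$$
We also have $\|\Sigma-X'^\top G'\|^2\ge2\langle E,\Sigma-X'^\top G'\rangle-\|E\|^2$. Together these give
$$\Phi_0(X',G')\ge2\langle E,\Sigma\rangle-\|E\|^2 .$$
By (15), $\langle E,X^\top G\rangle=\|\tilde X\|^2=\varepsilon\|G\|^2$. So the right side equals $\Phi_0(X,G)$, which is the value of $\Phi$ at our point. The point is therefore a global minimizer.

*Part (ii).* For $\varepsilon<a_l\sigma_l^2$, all classes are active. Set $x_l=g_l=0$. Place the other classes on $K-1$ coordinate axes, with $\|g_k\|^2=c_k^\circ$ and $x_k=\sqrt{a_k\varepsilon}\,g_k$. Choose their $Q_k$ orthogonal to these axes and jointly spanning the remaining coordinates. This is possible because $\max_kp_k\le d-K+1\le\sum_{k\ne l}p_k$.

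The matrix $B=\nu\sum_{k\ne l}W_k^\top W_k$ has a positive definite limit as $\varepsilon\uparrow a_l\sigma_l^2$. So for $\varepsilon$ close to this value, $B+\varepsilon I\succ a_l\sigma_l^2I$ throughout a neighborhood of our point. In that neighborhood, the terms of (9) involving class $l$ sum to at least
$$\sigma_l^2-2\sigma_l\langle x_l,g_l\rangle+\|x_l\|^2/a_l+g_l^\top(B+\varepsilon I)g_l\ \ge\ \sigma_l^2 ,$$
and they equal $\sigma_l^2$ at our point. The other terms form the function $\Phi$ of the remaining $K-1$ classes, which is at its global minimum by Section C.3. So the point is a local minimizer. By Theorem 3.4(i) it is not global, since the active class $l$ vanishes. ∎

### C.5 Proof of Theorem 3.7

Put $\Delta=d-K$ and $\eta=\frac b2\min_kn_k$. If a profile has $c_k=0$ for some $k$, then $F(c)\ge\sigma_k^2\ge\max(1,\eta)$.

Otherwise $\Delta\ge0$, and we sort the entries as $0<c_{(1)}\le\dots\le c_{(K)}$. For such a profile and $1\le i\le j\le K$, we claim that
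$$\#\{k:\ p_k<\Delta+i\}<j\quad\Longrightarrow\quad F(c)\ge\eta\,c_{(i)}/c_{(j)}. \tag{16}$$
Indeed, among $j$ classes with the smallest entries, some class $k$ has $p_k\ge\Delta+i$. For this class, $c_k\le c_{(j)}$ and $T_k(c)\ge\gamma_{\Delta+i}=c_{(i)}$. Since $a_k+b\le2f_k$,
$$F(c)\ge\sigma_k^2(1-\psi_k)\ge\frac{f_kn_k\,b\,c_{(i)}}{a_kc_{(j)}+bc_{(i)}}\ge\eta\,\frac{c_{(i)}}{c_{(j)}} .$$

*Part (i).* If $d<d_0$, then $f_{(j)}-1\ge\Delta+j$ for some $j$. So (16) applies with $i=j$ to every profile with positive entries. Hence $F\ge\eta$ on all profiles. By Theorem 3.2, $2S\mathcal L(W,H)\ge\eta$ for all $\lambda_W,\lambda_H>0$. Fix $(W,H)$ and let both parameters tend to zero.

*Part (ii).* The sequence $N_\ell$ is nondecreasing by induction. Since $d\ge d_0$, we have $f_{(j)}\le\Delta+j$ for all $j$. So $N_{\ell-1}=j-1<K$ implies $N_\ell\ge j$, and $L$ exists. Put $t=\varepsilon^{-1/(L+1)}$, and assume $t\ge1$.

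For the upper bound, let $\ell(k)$ be the least $\ell\ge1$ with $p_k\le\Delta+N_{\ell-1}$. Then $\ell(k)\le L$, and exactly $N_\ell$ classes have $\ell(k)\le\ell$. Set $c_k=t^{\ell(k)}$. The list $\gamma$ has $\Delta+N_{\ell(k)-1}\ge p_k$ entries that are at most $t^{\ell(k)-1}$ and do not belong to class $k$. Hence $T_k\le p_kt^{\ell(k)-1}$ and $1-\psi_k\le f_k/t$. Also $\varepsilon\sum_kc_k\le K/t$. Therefore $\min F=O(1/t)$.

For the lower bound, let $c$ be optimal, with $\varepsilon$ so small that $F(c)\le1/2$. Then all entries of $c$ are positive. Since $\sigma_k^2\ge a_k\ge1$, the class with the smallest entry gives $F(c)\ge1/(1+c_{(1)})$. So $c_{(1)}\ge1$ and $F(c)\ge1/(2c_{(1)})$.

Put $j_\ell=N_{\ell-1}+1$ for $1\le\ell\le L$. For $\ell<L$, exactly $N_\ell<j_{\ell+1}$ classes have $p_k<\Delta+j_\ell$. Using (16), we obtain the $L+1$ inequalities
$$F(c)\ge\frac1{2c_{(j_1)}},\qquad F(c)\ge\eta\,\frac{c_{(j_\ell)}}{c_{(j_{\ell+1})}}\quad(1\le\ell<L),\qquad F(c)\ge\varepsilon c_{(j_L)} .$$
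Their product is $F(c)^{L+1}\ge\eta^{L-1}\varepsilon/2$. This proves the rate.

Finally, insert $F(c)=O(1/t)$. The middle inequalities give $c_{(K)}/c_{(1)}=\Omega(t^{L-1})$. The first gives $c_{(1)}=\Omega(t)$, and $c_{(K)}\le F(c)/\varepsilon=O(t^L)$. So $c_{(K)}/c_{(1)}=\Theta(t^{L-1})$. At a global minimizer $HH^\top=\nu GG^\top$, and Theorem 3.2(i) finishes the proof. ∎

### C.6 Proof of Theorem 3.8

By Theorem 3.2(iii) and (iv)(a), every global minimizer exhibits NCMC and satisfies (3) for an optimal profile $c$. The proof of (iv)(a) shows that $c$ is nonincreasing. So $c_k=0$ for $k>d$, and Section C.2 applies.

Put $\Gamma=\sum_{k\in J}c_k$, and for $k\in J$ let
$$\xi_k=\frac{bc_k}{1+b\Gamma},\qquad\chi(s)=\frac{(1+\kappa)s}{1+\kappa s}.$$
The vector $\xi$ lies in the simplex $\mathcal S=\{\xi\ge0:\sum_{k\in J}\xi_k\le1\}$. Write $a$ for the common value of the $a_k$. Since $a/b=1+\kappa$ and $\bar T_k=\Gamma-c_k$ on $J$,
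$$\bar F(c)=\varepsilon\sum_kc_k+f\sum_{k<m}\frac{n_k(1+b\bar T_k)}{ac_k+1+b\bar T_k}+f\sum_{k\ge m}n_k-f\sum_{k\in J}n_k\chi(\xi_k). \tag{17}$$

The function $\sum_{k\in J}n_k\chi(\xi_k)$ is strictly concave on $\mathcal S$. Its unique maximizer is
$$\xi_k^*=\frac1\kappa\Bigl(\frac{\sqrt{n_k}}\zeta-1\Bigr)_+ .$$
Indeed, (6) gives $\sum_k\xi_k^*=1$, and the optimality conditions follow from
$$n_k\chi'(\xi_k^*)=(1+\kappa)\min(n_k,\zeta^2). \tag{18}$$

Let $t=\varepsilon^{-1/3}$. Evaluate (17) at the profile with entries $t^2$ for $k<m$ and $t\xi_k^*$ for $k\in J$. As $\varepsilon\to0$, the first two terms tend to zero and $\xi\to\xi^*$.

An optimal profile does at least as well. The first two terms of (17) are nonnegative, and the last is smallest at $\xi^*$. So along optimal profiles the first two terms also tend to zero, and $\xi\to\xi^*$ by compactness and uniqueness. Hence $\psi_k\to1$ for $k<m$, and $\psi_k\to\chi(\xi_k^*)$ for $k\in J$. These are the stated limits.

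It remains to prove exact vanishing. Let $k\in J$ satisfy $n_k<\zeta^2$. By (6), $n_m>\zeta^2$, so $k\ne m$. By (18) and the convergence of $\xi$, every optimal profile satisfies
$$n_m\chi'(\xi_m)>n_k\chi'(\xi_k)$$
once $\varepsilon$ is small. Suppose $c_k>0$, and move a small amount from $c_k$ to $c_m$. This keeps $\Gamma$ and $\sum_lc_l$ fixed, lowers $\bar T_l$ for $l<m$, and strictly increases $\sum_{l\in J}n_l\chi(\xi_l)$. So $\bar F$ strictly decreases, contradicting Section C.2. Thus $c_k=0$, and class $k$ vanishes. ∎

## D Limitations

1. The results concern the bias-free UFM with the square loss. They do not address test accuracy or the convergence of training algorithms.
2. For unequal $f_k$ and $d<d^*$, the reduction to (2) is exact, but we give no closed form for the optimal profile. The polynomial $q$ is not explicit.
3. Local minimizers are not classified for $d<d^*$.
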